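\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Error Bounds for the Learned Spectral Basis under Arbitrary Plug-and-play Priors in Hyperspectral Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-and-play model of Liu and Yu writes the background of a hyperspectral image as a product of eigenimages and an orthogonal spectral basis. The eigenimages are regularized by a denoiser trained on other images, and the basis is learned together with them. We ask whether the denoiser can pull this basis away from the true spectral subspace. Under white Gaussian noise, we prove an error bound for global minimizers that holds for every nonnegative lower semicontinuous prior. Up to a logarithm and explicit contributions of anomalies and false alarms, the part of the signal retained by the fitted eigenimages is located as accurately as if the eigenimages were known. No smoothness, complexity or correctness condition on the prior is needed. For smooth proximal denoisers, however mismatched, we further show that every local minimizer whose anomaly term has a small sparse error has an accurate subspace. Global minimizers attain the minimax rate of the problem without a prior, up to a logarithm. Local minimizers attain its cube root, and this exponent is sharp.
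\end{abstract}

\noindent{\bf Keywords}: Hyperspectral anomaly detection, plug-and-play, subspace recovery, prior mismatch, Stiefel manifold.

\noindent{\bf Mathematics Subject Classification}: 62H25, 68U10, 90C26.

\section{Introduction}

Many detectors declare a pixel of a hyperspectral image (HSI) anomalous when its spectrum lies far from a low-dimensional background subspace. This subspace has to be estimated from the noisy image itself. If the estimate is tilted, background energy leaks into the residual and causes false alarms.

A common approach computes a basis once, by a spectral method, and then denoises the coefficient images, called eigenimages \cite{ZB}. He et al.\ \cite{He} update the basis during the iterations, and Fu et al.\ \cite{Fu} use a plug-and-play (PnP) network for anomaly detection. Liu and Yu \cite{LY} combine a learnable orthogonal basis, the proximal denoiser of Hurault et al.\ \cite{HLP} and a group sparse anomaly term in one objective. They learn the basis because a basis fixed in advance is affected by noise, and they prove that the accumulation points of their block coordinate method are stationary. Later convergence analyses treat other anomaly models \cite{YDZ} and mismatched denoisers \cite{XLT}.

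Stationarity does not say whether the learned subspace is correct, and there are two reasons for doubt. The denoiser was not trained on the eigenimages of the scene, so its prior is wrong. Moreover, the eigenimages contribute new unknowns at every pixel, and joint fitting in that situation can be inconsistent even for a correct model \cite{NS}.

The statistical literature treats related questions. Without a prior, the minimax rate is due to Cai and Zhang \cite{CZ}. Cai, Li and Ma \cite{CLM} and Liu et al.\ \cite{GPCA} assume that the target lies in a known set, and their rates grow with the entropy of that set. Cocola et al.\ \cite{CHV} obtain a benign landscape when the signal is generated by a known random network. For approximate message passing, state evolution expresses the accuracy of one factor through the correlation of the other with the truth \cite{RF,ZSF}. This is the closest analogue of our main bound, but it is asymptotic, needs regular denoisers, and concerns corrected iterates rather than minimizers. We know of no finite-sample bound for the learned subspace that covers arbitrary priors, or all local minimizers under a mismatched denoiser.

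This paper gives such bounds. Its contributions are the following.
\begin{itemize}
\item In the absence of anomalies, the expected objective is minimized at the true subspace for every prior (Proposition~\ref{prop:pop}). Among symmetric i.i.d.\ noises of finite variance, only Gaussian noise has this property.
\item We bound the subspace error of the global minimizers of the full model, for an arbitrary prior and anomalies of arbitrary amplitude (Theorem~\ref{thm:main}). A bad prior can lose a component of the signal, but it cannot tilt the components that it keeps.
\item For a correct constraint set, the complexity of the set affects the required signal strength but not the rate (Corollary~\ref{cor:oracle}). The learned basis can then be accurate where the fixed singular vector basis fails.
\item For the denoisers of \cite{LY}, we bound the error of all local minimizers with a controlled anomaly term (Theorem~\ref{thm:local}). The exponent $1/3$ in this bound is sharp (Proposition~\ref{prop:cube}).
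\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:global} treats arbitrary priors, and section~\ref{sec:local} treats smooth denoisers. Section~\ref{sec:examples} contains examples, and section~\ref{sec:concl} states what remains open.

\section{Optimization Model with a Learned Basis}\label{sec:model}

\subsection{Notations}

An HSI with $N$ pixels and $b$ bands is unfolded into an $N\times b$ matrix. Rows are denoted by lower case letters and read as column vectors, and $Z_A$ consists of the rows of $Z$ indexed by $A$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\lambda_r(\cdot)$ for the $r$-th singular value. Fix $1\le r<b$ and put
\[
\St=\{E\in\R^{b\times r}:E^\top E=I_r\},\qquad m=r(b-r).
\]
For $E\in\St$, the matrix $E_\perp$ is an orthonormal basis of the complement of its range, chosen as a Borel function of $E$. The orthogonal group is $\mathbb{O}_r$. If $Z$ has $r$ independent columns, then $\Gamma_Z=(Z^\top Z)^{1/2}$ and $P_Z$ is the orthogonal projector onto its range. The letter $C$ denotes absolute constants that may change from line to line.

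We use the following facts on a standard Gaussian vector $g$; see \cite{Ver} and \cite[Lemma 1]{LM}. If $f$ is $1$-Lipschitz, then $\mathbb{P}(f(g)>\Ex f(g)+\sqrt{2q})\le e^{-q}$. If $J\succeq0$, then $\mathbb{P}(g^\top Jg<\tr J-2\|J\|_F\sqrt q)\le e^{-q}$. A standard Gaussian $N\times b$ matrix has expected spectral norm at most $\sqrt N+\sqrt b$. Finally, by the Sudakov--Fernique inequality, enlarging the variances of the increments of a centered Gaussian process cannot decrease its expected supremum.

\subsection{Formulation}

The observed HSI is
\begin{equation}\label{eq:data}
Y=X+S^\star+\sigma W,\qquad X=Z^\star(E^\star)^\top,
\end{equation}
where $E^\star\in\St$, the matrix $Z^\star\in\R^{N\times r}$ has rank $r$, and $W$ has independent standard Gaussian entries. The background $X$, the anomalies $S^\star$ and the level $\sigma>0$ are deterministic. After division by the fidelity weight, the model of \cite{LY} reads
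\begin{equation}\label{eq:model}
\min_{Z,\;E\in\St,\;S}\;F(Z,E,S)=\frac12\|ZE^\top+S-Y\|_F^2+\sum_{i=1}^N\psi(\|s_i\|)+\Phi(Z).
\end{equation}
The error of $E$ is measured by its principal angles $\Theta$ with $E^\star$. Thus $\|\sin\Theta\|_F=\|(E^\star)^\top E_\perp\|_F$, and $\theta$ denotes the largest angle. Two assumptions are in force throughout:
\begin{itemize}
\item[(A1)] $\Phi:\R^{N\times r}\to[0,+\infty]$ is proper, lower semicontinuous and does not depend on $W$.
\item[(A2)] $\psi:[0,\infty)\to[0,\infty)$ is concave and $\psi(0)=0$.
\end{itemize}
Assumption (A1) does not relate $\Phi$ to $Z^\star$. Assumption (A2) covers the four penalties of \cite{LY}, and it implies that $\psi$ is nondecreasing and subadditive. The threshold of $\psi$ is
\[
\vartheta=\inf_{u>0}\Big(\frac u2+\frac{\psi(u)}u\Big).
\]

\subsection{The expected objective}

Define
\[
h(V)=\sup_Z\Big\{\langle V,Z\rangle-\frac12\|Z\|_F^2-\Phi(Z)\Big\},\qquad \bar h(V)=\Ex\,h(V+\sigma G),
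\]
where $G\in\R^{N\times r}$ is standard Gaussian. The function $h$ is convex and at most $\frac12\|V\|_F^2$, and the supremum is attained on $\operatorname{prox}_\Phi(V)$. Since $E^\top E=I_r$,
\begin{equation}\label{eq:reduced}
\min_ZF(Z,E,S)=\frac12\|Y-S\|_F^2+\sum_i\psi(\|s_i\|)-h\big((Y-S)E\big).
\end{equation}
Learning the basis therefore means maximizing a convex function on $\St$, as in the generalized power method \cite{JNRS}. The next result uses Jensen's inequality in the spirit of Li and Duan's work on misspecified regression \cite{LD}.

\begin{proposition}\label{prop:pop}
Let $S^\star=0$ and $\bar F(E)=\Ex\min_ZF(Z,E,0)$. Let $\mu\ge0$ be such that $h$ is $\mu$-strongly convex; the value $\mu=0$ is always allowed. Then
\[
\bar F(E)\ge\min_{Q\in\mathbb{O}_r}\bar F(E^\star Q)+\frac\mu2\|XE_\perp\|_F^2\qquad\text{for all }E\in\St.
\]
\end{proposition}

\begin{proof}
The matrix $WE$ is standard Gaussian for every $E$. Hence $\bar F(E)=\frac12\Ex\|Y\|_F^2-\bar h(Z^\star M)$ with $M=(E^\star)^\top E$. The singular values of $M$ lie in $[0,1]$. Replace each of them by a random sign with that mean. This gives a random $Q\in\mathbb{O}_r$ with $\Ex Q=M$, and
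\[
\Ex\|Z^\star(Q-M)\|_F^2=\|Z^\star\|_F^2-\|Z^\star M\|_F^2=\|XE_\perp\|_F^2 .
\]
Since $\bar h$ is $\mu$-strongly convex, $\Ex\,\bar h(Z^\star Q)\ge\bar h(Z^\star M)+\frac\mu2\|XE_\perp\|_F^2$.
\end{proof}

\section{Error Analysis for Arbitrary Priors}\label{sec:global}

Without anomalies, optimality in $E$ gives $Z^\top YE_\perp=0$, that is, $P_ZXE_\perp=-\sigma P_ZWE_\perp$. For fixed $Z$ and $E$, the variable $\|P_ZWE_\perp\|_F^2$ has the $\chi^2_m$ distribution. For a general data-dependent $Z$ it can be of order $N$. We show that this does not happen at a minimizer, whatever the prior.

\subsection{The noise seen by the fitted eigenimages}

We need two lemmas. The first is an elementary estimate for the nuclear norm.

\begin{lemma}\label{lem:polar}
Let $G=U\Sigma$ with $U\in\St$ and $\Sigma\succeq0$. For every $E\in\St$,
\[
\frac12\|E_\perp^\top U\Sigma^{1/2}\|_F^2\le\|G\|_*-\|E^\top G\|_*\le\|E_\perp^\top U\Sigma^{1/2}\|_F^2 .
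\]
\end{lemma}

\begin{proof}
Put $p=\|E^\top U\Sigma^{1/2}\|_F^2=\tr\Sigma-\|E_\perp^\top U\Sigma^{1/2}\|_F^2$. As $\|E^\top U\|\le1$, we have $\|E^\top G\|_*\ge\langle E^\top G,E^\top U\rangle=p$. Also $\|E^\top G\|_*\le\sqrt p\,\|\Sigma^{1/2}\|_F\le\frac12(p+\tr\Sigma)$. Finally, $\|G\|_*=\tr\Sigma$.
\end{proof}

The second lemma is the main step. It counts approximate critical points, as in the Kac--Rice method \cite{AW} and in Skovgaard's formula for the density of minimum contrast estimators \cite{Sko}. Those formulas involve a Hessian, which need not exist here. Global optimality and Lemma~\ref{lem:polar} take its place.

\begin{lemma}\label{lem:key}
Let $Y=M+\sigma W\in\R^{n\times b}$, with $M$ fixed and $W$ standard Gaussian, and let $K,u>0$. Let $\mathcal C$ be a nonempty compact set of triples $(Z,B,c)\in\R^{n\times r}\times\R^{b\times r}\times\R$ such that $\operatorname{rank}Z=r$ and $\|B\Gamma_Z^{-1}\|\le K$. Let $\mathcal B$ be the event that some solution of
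\begin{equation}\label{eq:abstract}
\max_{(Z,B,c)\in\mathcal C,\;E\in\St}\;\langle E,Y^\top Z+B\rangle-c
\end{equation}
satisfies $\|P_ZY\|\le K$ and $\|P_ZWE_\perp\|_F^2>u$. Then $\mathbb{P}(\mathcal B)\le(8K/\sigma)^me^{-u/2}$.
\end{lemma}

\begin{proof}
Adding all triples $(ZQ,BQ,c)$ with $Q\in\mathbb{O}_r$ to $\mathcal C$ preserves the hypotheses, the optimal value and the existing solutions. We may thus assume that $\mathcal C$ is invariant under this action. Then
\[
f(E):=\max_{\mathcal C}\{\langle YE,Z\rangle+\langle E,B\rangle-c\}=\max_{\mathcal C}\{\|E^\top(Y^\top Z+B)\|_*-c\}
\]
is continuous and depends only on the range of $E$. Let $(Z_E,B_E,c_E)$ be the lexicographically smallest triple attaining the first maximum. It is a Borel function of $(E,WE)$. Write
\[
G_E=Y^\top Z_E+B_E,\qquad\Gamma_E=\Gamma_{Z_E},\qquad\xi_E=(WE_\perp)^\top Z_E\Gamma_E^{-1},
\]
so that $\|\xi_E\|_F=\|P_{Z_E}WE_\perp\|_F$. With $\omega_m$ the volume of the unit ball of $\R^m$, set
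\[
I_\epsilon=\frac{(\det\Gamma_E)^{(b-r)/2}}{\omega_m\epsilon^m}\,
\mathbf 1\Big\{\|E_\perp^\top G_E\Gamma_E^{-1/2}\|_F\le4K\epsilon,\ \|\xi_E\|_F^2>u\Big\}.
\]
We draw $E$ uniformly from $\St$, independently of $W$, and estimate $\Ex I_\epsilon$ in two ways.

\emph{Step 1: upper bound.} Given $(E,WE)$, the matrix $WE_\perp$ is standard Gaussian, and $Z_E\Gamma_E^{-1}$ is fixed with orthonormal columns. Hence $\xi_E$ is standard Gaussian in $\R^{(b-r)\times r}$. Moreover,
\[
E_\perp^\top G_E\Gamma_E^{-1/2}=\sigma\xi_E\Gamma_E^{1/2}+E_\perp^\top(M^\top Z_E+B_E)\Gamma_E^{-1/2},
\]
and the last term is fixed. The first condition in $I_\epsilon$ confines $\xi_E$ to an ellipsoid of volume $\omega_m(4K\epsilon/\sigma)^m(\det\Gamma_E)^{-(b-r)/2}$. Under the second condition, the density of $\xi_E$ is at most $(2\pi)^{-m/2}e^{-u/2}$. Therefore
\begin{equation}\label{eq:upper}
\Ex I_\epsilon\le(4K/\sigma)^m(2\pi)^{-m/2}e^{-u/2}.
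\end{equation}

\emph{Step 2: bases near a solution.} The optimal value of \eqref{eq:abstract} is a finite convex function of $Y$, and $ZE^\top$ is a subgradient for every solution. So for almost every $W$ all solutions have the same product $ZE^\top$. Fix such a $W$ in $\mathcal B$ and a solution $(\hat Z,\hat B,\hat c,\hat E)$ as in the definition of $\mathcal B$. Put
\[
\hat G=Y^\top\hat Z+\hat B,\qquad\hat\Gamma=\Gamma_{\hat Z},\qquad\dist(E)=\|E_\perp^\top\hat E\hat\Gamma^{1/2}\|_F .
\]
As $\dist(E)\to0$, we have $f(E)\to f(\hat E)$, so every limit point of $(Z_E,B_E,c_E,E)$ is a solution. By compactness, $Z_EE^\top\to\hat Z\hat E^\top$. All these matrices have rank $r$, and hence
\begin{equation}\label{eq:limits}
P_{Z_E}\to P_{\hat Z},\qquad\det\Gamma_E\to\det\hat\Gamma,\qquad\|\xi_E\|_F^2\to\|P_{\hat Z}W\hat E_\perp\|_F^2>u .
\end{equation}

Global optimality gives $f(\hat E)=\|\hat G\|_*-\hat c\ge\|G_E\|_*-c_E$. The choice of $(Z_E,B_E,c_E)$ gives $f(E)=\|E^\top G_E\|_*-c_E\ge\|E^\top\hat G\|_*-\hat c$. Together,
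\begin{equation}\label{eq:gap}
\|G_E\|_*-\|E^\top G_E\|_*\le f(\hat E)-f(E)\le\|\hat G\|_*-\|E^\top\hat G\|_* .
\end{equation}
Take a polar decomposition $G_E=U_E\Sigma_E$. Since $\langle\hat E,\hat G\rangle=\|\hat G\|_*$, we also have $\hat G=\hat E\hat\Sigma$ with $\hat\Sigma\succeq0$. Now $\|\hat G\hat\Gamma^{-1}\|\le\|P_{\hat Z}Y\|+K\le2K$, which means $\hat\Sigma^2\preceq4K^2\hat\Gamma^2$. The square root is operator monotone, so $\hat\Sigma\preceq2K\hat\Gamma$. By \eqref{eq:limits}, the same argument gives $\Sigma_E\preceq4K\Gamma_E$ when $\dist(E)$ is small. Then \eqref{eq:gap} and Lemma~\ref{lem:polar} yield
\[
\|E_\perp^\top G_E\Gamma_E^{-1/2}\|_F^2\le4K\|E_\perp^\top U_E\Sigma_E^{1/2}\|_F^2\le8K\|E_\perp^\top\hat E\hat\Sigma^{1/2}\|_F^2\le16K^2\dist(E)^2 .
\]
Thus, for small $\epsilon$, the indicator in $I_\epsilon$ equals $1$ whenever $\dist(E)\le\epsilon$.

\emph{Step 3: lower bound.} A uniform subspace can be realized as the range of $\hat E+\hat E_\perp\Delta$, where $\Delta=G_2G_1^{-1}$ and $G_1\in\R^{r\times r}$, $G_2\in\R^{(b-r)\times r}$ are independent and standard Gaussian. Then $E_\perp^\top\hat E=-E_\perp^\top\hat E_\perp\Delta$, so $\dist(E)\le\|\Delta\hat\Gamma^{1/2}\|_F$. The matrix $\Delta$ has the continuous density
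\[
p(\Delta)=(2\pi)^{-m/2}\,\Ex\big[|\det G_1|^{b-r}e^{-\|\Delta G_1\|_F^2/2}\big].
\]
The variable $|\det G_1|$ is a product of $r$ independent chi variables, each with mean above $1/2$. By Jensen's inequality, $p(0)\ge(2\pi)^{-m/2}2^{-m}$. For the fixed $W$,
\[
\mathbb{P}(\dist(E)\le\epsilon\mid W)\ge(p(0)+o(1))\,\omega_m\epsilon^m(\det\hat\Gamma)^{-(b-r)/2}.
\]
With Step 2, this gives $\liminf_{\epsilon\to0}\Ex[I_\epsilon\mid W]\ge(2\pi)^{-m/2}2^{-m}$ almost everywhere on $\mathcal B$. Fatou's lemma and \eqref{eq:upper} complete the proof.
\end{proof}

\subsection{Error of the learned basis}

Given $(Z,E,S)$, let $A$ be the set of pixels with $s_i\ne0$ or $s_i^\star\ne0$, and let $\Omega$ be its complement. Let $k_0$ be the number of false alarms, that is, of pixels with $s_i\ne0=s_i^\star$. If $Z_\Omega$ has rank $r$, write $P=P_{Z_\Omega}$, $\Gamma=\Gamma_{Z_\Omega}$ and
\[
\kappa=\max\big\{\sigma,\ \|PY_\Omega\|,\ \|(Y-S)_A^\top Z_A\Gamma^{-1}\|\big\}.
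\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $t>0$. With probability at least $1-e^{-t}$, every global minimizer of \eqref{eq:model} with $\operatorname{rank}Z_\Omega=r$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\lambda_r(PX_\Omega)\,\|\sin\Theta\|_F&\le\|PX_\Omega E_\perp\|_F\\
&\le\sigma\sqrt{2(m+1)\log\frac{16\kappa}\sigma+2k_0\log N+2t}\;+\;\vartheta\sum_{i\in A}\|\Gamma^{-1}z_i\| .
\end{split}
\end{equation}
If $S^\star=0$ and $S$ is held at $0$ in \eqref{eq:model}, the same statement holds with $A=\emptyset$.
\end{theorem}

\begin{proof}
The first inequality follows from $PX_\Omega E_\perp=PZ^\star_\Omega(E^\star)^\top E_\perp$.

Let $R=Y-S-ZE^\top$, with rows $R_i$. Moving $s_i$ by a distance $u$ in the direction of $R_i$ changes $F$ by at most $-u\|R_i\|+u^2/2+\psi(u)$. Hence $\|R_i\|\le\vartheta$ at a global minimizer. Optimality in $E$ gives $Z^\top(Y-S)E_\perp=0$, that is,
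\[
Z_\Omega^\top(X_\Omega+\sigma W_\Omega)E_\perp+Z_A^\top R_AE_\perp=0 .
\]
Multiplying by $\Gamma^{-1}$, we obtain
\begin{equation}\label{eq:normal}
\|PX_\Omega E_\perp\|_F\le\sigma\|PW_\Omega E_\perp\|_F+\vartheta\sum_{i\in A}\|\Gamma^{-1}z_i\| .
\end{equation}

To bound the noise term, fix $K,u>0$ and a set $A$ containing the true anomalies, and condition on $W_A$. For $S$ supported in $A$,
\[
F(Z,E,S)=\tfrac12\|Y_\Omega\|_F^2-\langle E,Y_\Omega^\top Z_\Omega+B\rangle+c,
\]
where
\[
B=(Y-S)_A^\top Z_A,\qquad c=\tfrac12\|Z\|_F^2+\tfrac12\|(Y-S)_A\|_F^2+\sum_i\psi(\|s_i\|)+\Phi(Z).
\]
For an integer $l\ge1$, consider the pairs $(Z,S)$ with $S$ supported in $A$, $c\le l$, $\Gamma\succeq I_r/l$ and $\|B\Gamma^{-1}\|\le K$. Let $\mathcal C_l$ be the closure of the set of their triples $(Z_\Omega,B,c)$. It is compact and does not depend on $W_\Omega$. A global minimizer whose pair lies in this class solves \eqref{eq:abstract} for $\mathcal C_l$ and $Y_\Omega$. By Lemma~\ref{lem:key}, the event that such a minimizer exists with $\|PY_\Omega\|\le K$ and $\|PW_\Omega E_\perp\|_F^2>u$ has probability at most $(8K/\sigma)^me^{-u/2}$. These events are Borel, being projections of $\sigma$-compact sets, and they increase with $l$. So the same bound holds for their union over $l$.

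Now take $K=2^j\sigma$ for $j\ge0$ and $u=2(m+1)\log(8K/\sigma)+2k_0\log N+2t$, where $k_0$ counts the pixels of $A$ that are not true anomalies. Summing over $j$ and $A$ bounds the failure probability by
\[
e^{-t}\sum_{j\ge0}2^{-j-3}\sum_{k_0\ge0}\binom N{k_0}N^{-k_0}\le\frac e4\,e^{-t}.
\]
For a given minimizer, choose $j$ with $\kappa\le K<2\kappa$ and apply \eqref{eq:normal}. When $S$ is held at $0$, only $A=\emptyset$ occurs.
\end{proof}

\begin{remark}
If $Z^\star$ were known and there were no anomalies, linear regression would give an estimate $\tilde E$ with $\Ex\|Z^\star\tilde E^\top E^\star_\perp\|_F^2=\sigma^2m$. The leading term of \eqref{eq:main} matches this up to the logarithm. The quality of the prior enters through $PX_\Omega$, the part of the background that lies in the span of the fitted eigenimages. An anomalous pixel enters through its leverage $\|\Gamma^{-1}z_i\|$, and not through its amplitude.
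\end{remark}

The bound \eqref{eq:main} depends on the minimizer. For a correct constraint set it yields an explicit rate. Let $\mathcal K\ni Z^\star$ be compact, and suppose that its elements have Frobenius norm at most $\rho$ and rows of norm at most $\beta$. Its Gaussian width is $w(\mathcal K)=\Ex\sup_{Z\in\mathcal K}\langle G,Z\rangle$. Let $k^\star$ be the number of true anomalies, and let $\lambda_\star>0$ be the $r$-th singular value of $X$ restricted to the remaining pixels.

\begin{corollary}\label{cor:oracle}
Let $\Phi$ be the indicator function of $\mathcal K$ and let $t\ge1$. There is an absolute constant $C_0$ such that, if
\[
\lambda_\star^2\ge C_0\big(\sigma w(\mathcal K)+\sigma\rho(r\sqrt b+\sqrt t)+k^\star\psi(2\beta)\big),
\]
then with probability at least $1-2e^{-t}$ every global minimizer without false alarms satisfies
\[
\|\sin\Theta\|_F\le C\,\frac{\sigma\sqrt{rb\log(\rho/\sigma)+t}}{\lambda_\star}+C\,\frac{k^\star\vartheta\beta}{\lambda_\star^2}.
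\]
There are no false alarms if $\vartheta>2\beta+\sigma\max_i\|w_i\|$. The bound also holds if $S^\star=0$ and $S$ is held at $0$.
\end{corollary}

\begin{proof}
Without false alarms, $A$ and $\Omega$ are deterministic. Let $\Xi=\sup_{Z\in\mathcal K,E\in\St}\langle W_\Omega,Z_\Omega E^\top\rangle$. The increments of this process have variance at most $2\|Z-Z'\|_F^2+2\rho^2\|E-E'\|_F^2$. The Sudakov--Fernique inequality and concentration give $\Xi\le\sqrt2\,(w(\mathcal K)+\rho r\sqrt b+\rho\sqrt t)$ with probability at least $1-e^{-t}$.

Compare the minimizer with $(Z^\star,E^\star,S')$, where $s_i'=s_i+Ez_i-x_i$ on $A$ and $s_i'=0$ on $\Omega$. The residuals on $A$ coincide. Hence $\Delta=(ZE^\top-X)_\Omega$ satisfies
\[
\tfrac12\|\Delta\|_F^2\le2\sigma\Xi+k^\star\psi(2\beta)\le\lambda_\star^2/8
\]
when $C_0$ is large. It follows that $\lambda_r(Z_\Omega)\ge\lambda_\star/2$. Since $(I-P)X_\Omega=-(I-P)\Delta$, also $\lambda_r(PX_\Omega)\ge\lambda_\star/2$.

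We may assume $k^\star\vartheta\beta\le\sqrt r\lambda_\star^2\le\rho^2$, as the claim is otherwise trivial. Then
\[
\|PY_\Omega\|\le\rho+2\sigma\Xi/\lambda_\star\le2\rho,\qquad\|(Y-S)_A^\top Z_A\Gamma^{-1}\|\le2(\rho^2+k^\star\vartheta\beta)/\lambda_\star\le4\rho^2/\lambda_\star .
\]
The hypothesis gives $3\sigma\le\lambda_\star\le\rho$, so $\log(16\kappa/\sigma)\le C\log(\rho/\sigma)$. Now apply Theorem~\ref{thm:main}. Finally, $\|y_i-Ez_i\|<\vartheta$ forces $s_i=0$ by the definition of $\vartheta$, which proves the statement on false alarms.
\end{proof}

\section{Landscape Analysis for Smooth Proximal Denoisers}\label{sec:local}

Descent methods need not find global minimizers, so we now consider local ones. We add one assumption, which again does not relate $\Phi$ to the scene:
\begin{itemize}
\item[(A3)] $\Phi+\frac12\|\cdot\|_F^2$ is convex, and $h$ has a locally Lipschitz Hessian with $\mu I\preceq\nabla^2h\preceq\Lambda I$ for some $\mu>0$.
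\end{itemize}
Then $D:=\nabla h=\operatorname{prox}_\Phi$. We put $\bar D(V)=\Ex D(V+\sigma G)$.

The shifted and relaxed denoisers of \cite{LY} have the form $\mathrm{Id}-\nabla g_n$ with $g_n\ge0$ and $\|\nabla^2g_n\|\le L<1$. Their potentials $\phi_n$ are such that $\phi_n+\frac12\|\cdot\|^2$ is the conjugate of $\frac12\|\cdot\|^2-g_n$. Hence $-\frac L{1+L}I\preceq\nabla^2\phi_n\preceq\frac L{1-L}I$. If the $g_n$ are $\mathcal C^3$ and $0<\nu\le2$, then $\Phi(Z)=\nu\sum_n\phi_n(Z_{:n})$ satisfies (A3) with $\mu=\Lambda^{-1}=\frac{1-L}{1+L}$. With the step sizes reported in \cite{LY}, their denoising step corresponds to $\nu=1.04$.

\subsection{Uniform estimates}

Let
\[
\zeta=\|D(0)\|_F+\Lambda\big(2\|X\|_F+3\sigma\sqrt{rN}\big),
\]
and let $L_3$ be a Lipschitz constant of $\nabla^2h$ on $\{\|V\|_F\le\zeta/\Lambda\}$. For an integer $k\ge0$ and $t\ge1$, put
\[
\varpi=\frac{\zeta}{\sigma\Lambda}\Big(1+\frac{L_3\zeta}{\Lambda^2}\Big),\qquad d=r(b+k)\log\varpi+t .
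\]
Thus $L_3$ enters only through a logarithm.

Consider $E\in\St$, unit vectors $a\in\R^r$ and $u,v\in\R^b$ with $E^\top v=0$, and $U\in\R^{N\times r}$ with at most $k$ nonzero rows and $\|U\|_F\le\|X\|_F$. Set $V=XE+\sigma WE+U$ and $z=D(V)a$. Let $J$ be the symmetric $N\times N$ matrix with $y^\top Jy=\nabla^2h(V)[ya^\top,ya^\top]$, so that $\mu I\preceq J\preceq\Lambda I$. Define
\begin{gather*}
q_1=\sigma|\langle Wv,z\rangle|,\qquad q_2=\sigma|(Xv)^\top JWv|,\qquad q_3=\sigma^2\big(\tr J-(Wv)^\top JWv\big),\\
q_4=\sigma\langle WEa,z\rangle-\sigma^2\tr J,\qquad q_5=|\langle Xu,z-\bar D(XE+U)a\rangle| .
\end{gather*}

\begin{lemma}\label{lem:uniform}
Assume (A3) and $d\le N$. With probability at least $1-e^{-t}-e^{-N/2}$, we have $\|W\|\le3\sqrt N$, and for all $(E,a,u,v,U)$ as above,
\[
\|z\|\le\zeta\qquad\text{and}\qquad\max_jq_j\le C\sigma\zeta\sqrt d .
\]
\end{lemma}

\begin{proof}
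Since $\varpi\ge3\sqrt{rN}$, we have $b+k\le d\le N$. So $\mathcal E=\{\|W\|\le3\sqrt N\}$ has probability at least $1-e^{-N/2}$. On $\mathcal E$, we have $\|V\|_F\le\zeta/\Lambda$ and $\|z\|\le\zeta$.

Fix the parameters and $p>0$. The vector $Wv$ is independent of $WE$, which determines $z$ and $J$. Each of the bounds
\[
q_1\le\sigma\|z\|\sqrt{2p},\quad q_2\le\sigma\Lambda\|X\|\sqrt{2p},\quad q_3\le2\sigma^2\Lambda\sqrt{Np},\quad q_5\le\sigma\Lambda\|X\|\sqrt{2p}
\]
therefore fails with probability at most $2e^{-p}$. For $q_5$ we used that $\langle Xu,z\rangle$ is a $\sigma\Lambda\|X\|$-Lipschitz function of $WE$.

For $q_4$ we use an exponential form of Stein's identity, obtained by a change of variables as in \cite{Ram}. Condition on $WE(I-aa^\top)$ and regard $z$ as a function of the standard Gaussian vector $g=WEa$. Its Jacobian is $\sigma J$. Let $\gamma=\sqrt d/\zeta$, so that $\gamma\sigma\Lambda\le1/3$. The map $g\mapsto g-\gamma z(g)$ is injective, and hence
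\[
\Ex\Big[\det(I-\gamma\sigma J)\exp\big(\gamma\langle g,z\rangle-\tfrac12\gamma^2\|z\|^2\big)\Big]\le1 .
\]
We have $\log(1-x)\ge-x-x^2$ on $[0,1/3]$. By Markov's inequality, outside an event of probability $e^{-p}$,
\[
\gamma\big(\langle g,z\rangle-\sigma\tr J\big)\le\gamma^2\big(\tfrac12\|z\|^2+\sigma^2\Lambda^2N\big)+p .
\]
On $\mathcal E$ the right side is at most $d+p$, so $q_4\le\sigma\zeta(d+p)/\sqrt d$.

It remains to make these bounds uniform. For each of the at most $N^k$ supports of size $k$, the point $(E,a,u,v,U/\|X\|_F)$ ranges over a subset of a ball of radius $\sqrt{r+4}$ in dimension at most $4r(b+k)$. The parameter set thus has a $\varpi^{-1}$-net with at most $e^{Cd}$ points. On $\mathcal E$, the numbers $\|X\|$, $\sigma\|W\|$ and $\sigma\sqrt N$ are at most $\zeta/\Lambda$. Hence $z$ and $\bar D(XE+U)a$ are $C\zeta$-Lipschitz in the parameters, and $J$ is $C(\Lambda+L_3\zeta/\Lambda)$-Lipschitz in spectral norm. Each $q_j$ is then Lipschitz with constant $C(\zeta^2/\Lambda)(1+L_3\zeta/\Lambda^2)=C\sigma\zeta\varpi$. A union bound over the net, with $p$ a large multiple of $d$, proves the lemma.
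\end{proof}

\subsection{Local and global minimizers}

Call $S$ \emph{admissible} if $S-S^\star$ has at most $k$ nonzero rows and $\|S-S^\star\|_F\le\|X\|_F$. For such $S$, which may depend on the data, let
\[
\varepsilon=\frac{\zeta\,\big(\sigma\sqrt d+\|S-S^\star\|_F\big)}{\mu\,\lambda_r(X)^2}.
\]

\begin{theorem}\label{thm:local}
Assume (A1)--(A3) and $d\le N$. With probability at least $1-e^{-t}-e^{-N/2}$, the following statements hold for all admissible $S$:
\begin{enumerate}
\item[(i)] Every local minimizer $(Z,E)$ of $F(\cdot,\cdot,S)$ satisfies $\sin\theta\le C\varepsilon^{1/3}$.
\item[(ii)] Every global minimizer $(Z,E)$ of $F(\cdot,\cdot,S)$ satisfies $\sin\theta\le C\varepsilon$.
\end{enumerate}
In particular, they apply to the local and global minimizers of \eqref{eq:model} whose anomaly term is admissible.
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:uniform}. Write $\lambda=\lambda_r(X)$, $\eta=\mu\lambda^2\varepsilon$, $T=S^\star-S$ and $\tilde Y=Y-S=X+\sigma W+T$. The function $F$ is convex in $Z$, so $Z=D(\tilde YE)$. By \eqref{eq:reduced} and the continuity of $D$, the basis $E$ is a local maximizer of $h(\tilde Y\,\cdot)$ on $\St$. In case (ii) it is a global one.

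Assume $\theta>0$. A singular value decomposition of $(E^\star)^\top E$ gives a unit vector $a\in\R^r$ and a unit vector $u$ in the range of $E^\star$ such that $E^\top u=\cos\theta\,a$ and $Ea=\cos\theta\,u+\sin\theta\,u'$, where $u'$ is a unit vector orthogonal to that range. Both $u$ and $u'$ are orthogonal to the columns of $E(I-aa^\top)$. Put $x=Xu$, so that $\|x\|\ge\lambda$, and note that $Xu'=0$. Define
\[
E_\alpha=E(I-aa^\top)+(\cos\alpha\,u+\sin\alpha\,u')a^\top,\qquad v_\alpha=\sin\alpha\,u-\cos\alpha\,u' .
\]
Then $E_\alpha\in\St$, $E_\theta=E$ and $E_\alpha^\top v_\alpha=0$. Let $f(\alpha)=h(\tilde YE_\alpha)$ and $z_\alpha=D(\tilde YE_\alpha)a$. We apply Lemma~\ref{lem:uniform} to $(E_\alpha,a,u,v_\alpha,TE_\alpha)$. Since $f'(\alpha)=-\langle\tilde Yv_\alpha,z_\alpha\rangle$, the bound on $q_1$ gives
\begin{equation}\label{eq:first}
\big|f'(\alpha)+\sin\alpha\,\langle x,z_\alpha\rangle\big|\le C\eta\qquad\text{for all }\alpha .
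\end{equation}

(i) We have $f''(\theta)=(\tilde Yv_\theta)^\top J\tilde Yv_\theta-\langle\tilde YEa,z_\theta\rangle$. The bounds on $q_2$, $q_3$ and $q_4$, together with $\Lambda\|X+\sigma W\|\le\zeta$, give
\begin{align*}
(\tilde Yv_\theta)^\top J\tilde Yv_\theta&\ge\mu\lambda^2\sin^2\theta+\sigma^2\tr J-C\eta,\\
\langle\tilde YEa,z_\theta\rangle&\le\cos\theta\,\langle x,z_\theta\rangle+\sigma^2\tr J+C\eta .
\end{align*}
The two trace terms, which are of order $\sigma^2N$, cancel. So $f''(\theta)\le0$ implies $\mu\lambda^2\sin^2\theta\le|\langle x,z_\theta\rangle|+C\eta$. By \eqref{eq:first} and $f'(\theta)=0$, we also have $\sin\theta\,|\langle x,z_\theta\rangle|\le C\eta$. Hence $\mu\lambda^2\sin^3\theta\le C\eta$.

(ii) Let $\ell(c)=\langle x,\bar D(XE(I-aa^\top)+c\,xa^\top)a\rangle$. By (A3), $\ell'\ge\mu\lambda^2$. The bound on $q_5$ and the $\Lambda$-Lipschitz continuity of $\bar D$ give $|\langle x,z_\alpha\rangle-\ell(\cos\alpha)|\le C\eta$. Thus \eqref{eq:first} also holds with $\ell(\cos\alpha)$ in place of $\langle x,z_\alpha\rangle$. Integrating it over $[\theta,\pi]$, we get
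\[
0\le f(\theta)-f(\pi)\le\int_{-1}^{\cos\theta}\ell(c)\,dc+C\eta\le(1+\cos\theta)\,\ell(\cos\theta)-\frac{\mu\lambda^2}2(1+\cos\theta)^2+C\eta .
\]
As $\cos\theta\ge0$, it follows that $\ell(\cos\theta)\ge\mu\lambda^2/2-C\eta$. On the other hand, $f'(\theta)=0$ gives $\sin\theta\,\ell(\cos\theta)\le C\eta$. Hence $\mu\lambda^2\sin\theta\le C\eta$.
\end{proof}

\begin{remark}
The proof of (i) shows that a stationary point with admissible $S$ that violates the bound has $f''(\theta)>0$, and so is a strict saddle. Some restriction on $S$ is necessary. Suppose that $\psi$ is constant on $[u_0,\infty)$, that $Z$ minimizes $\Phi$, and that all rows of $S=Y-ZE^\top$ have norm above $u_0$. Then $(Z,E,S)$ is a local minimizer of \eqref{eq:model}, whatever $E$ is.
\end{remark}

\section{Examples and Sharpness}\label{sec:examples}

In this section $S^\star=0$ and $S$ is held at $0$.

\subsection{Comparison with a fixed basis}

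Let $r$ and the condition number of $Z^\star$ be bounded, and write $\lambda=\lambda_r(X)$. Without a prior, the minimax error is of order
\begin{equation}\label{eq:minimax}
\min\Big\{1,\ \frac{\sigma\sqrt b\,\sqrt{\lambda^2+\sigma^2N}}{\lambda^2}\Big\},
\end{equation}
and the leading singular vectors of $Y$ attain it \cite{CZ}. Suppose that $\Lambda/\mu$ is bounded and $\|D(0)\|_F\le C\Lambda(\lambda+\sigma\sqrt N)$. Then Theorem~\ref{thm:local}(ii) with $k=0$ gives \eqref{eq:minimax} up to a factor of order $\sqrt{\log\varpi}$. So a wrong denoiser of this class costs at most a logarithm.

A correct prior can gain much more. Let $r=1$, and let $\mathcal K$ consist of the vectors of norm at most $\lambda$ with at most $n_0$ nonzero coefficients in a fixed orthonormal basis. Then $w(\mathcal K)\le C\lambda\sqrt{n_0\log N}$. For fixed $t$, Corollary~\ref{cor:oracle} gives the error $C\sigma\sqrt{b\log(\lambda/\sigma)}/\lambda$ once $\lambda^2\ge C\sigma^2(n_0\log N+b)$. This error contains neither $N$ nor $n_0$. In contrast, the law of the singular vector basis depends on $Z^\star$ only through $\lambda$, and by \eqref{eq:minimax} that basis is not consistent while $\lambda^2\le\sigma^2\sqrt{Nb}$.

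\subsection{The exponent for local minimizers}

\begin{proposition}\label{prop:cube}
Let $b=2$, $r=1$, $\sigma=1$ and $Z^\star=x$ with $\|x\|^2=N$. Let $\Phi(Z)=\frac12\|Z-z_0\|^2$ with $z_0=-(1-N^{-1/3})x$. For large $N$, with probability at least $0.07$, the function $F(\cdot,\cdot,0)$ has a local minimizer with $0.1N^{-1/6}\le\theta\le0.6N^{-1/6}$.
\end{proposition}

Here $D=\mathrm{Id}-\nabla g$ with $g(V)=\frac14\|V-z_0\|^2$, so $L=1/2$, and $\varepsilon$ is of order $\sqrt{\log N/N}$. The exponent $1/3$ in Theorem~\ref{thm:local}(i) therefore cannot be increased.

\begin{proof}
We may take $E^\star=(1,0)^\top$. Let $e_\alpha=(\cos\alpha,\sin\alpha)^\top$ and $p_\alpha=\cos\alpha-1+N^{-1/3}$. Up to a constant, $f(\alpha)=h(Ye_\alpha)$ equals $\frac14\|p_\alpha x+We_\alpha\|^2$. Hence
\[
2f'(\alpha)=-Np_\alpha\sin\alpha+p_\alpha\langle x,We_\alpha'\rangle-\sin\alpha\,\langle x,We_\alpha\rangle+\langle We_\alpha,We_\alpha'\rangle .
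\]
Put $\alpha=\tau N^{-1/6}$ with $\tau$ fixed. The two middle terms are $o(\sqrt N)$ in probability. With $W_1,W_2$ the columns of $W$, the last term is $\cos2\alpha\,\langle W_1,W_2\rangle+\frac12\sin2\alpha\,(\|W_2\|^2-\|W_1\|^2)$. Therefore
\[
2N^{-1/2}f'(\alpha)=\gamma_N-\tau+\tau^3/2+o_{\mathbb P}(1),\qquad\gamma_N=N^{-1/2}\langle W_1,W_2\rangle .
\]
The variable $\gamma_N$ is asymptotically standard normal, so $\mathbb{P}(0.2\le\gamma_N\le0.4)$ tends to a number above $0.076$. On this event, the leading expression exceeds $0.1$ at $\tau=0.1$ and is below $-0.09$ at $\tau=0.6$. Outside an event of vanishing probability, $f$ then has a local maximizer $\alpha$ between these points. By \eqref{eq:reduced}, $(D(Ye_\alpha),e_\alpha)$ is a local minimizer of $F(\cdot,\cdot,0)$.
\end{proof}

\subsection{The role of Gaussian noise}

Let the entries of $W$ be i.i.d.\ and symmetric with finite variance, and take $N=r=1$, $b=2$. Suppose that the conclusion of Proposition~\ref{prop:pop} holds for all $Z^\star$ and $E^\star$, and for the denoisers $\mathrm{Id}-g'$ with
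\[
g(v)=\frac{v^2}4+\frac{1-\cos\omega v}{8\omega^2},\qquad\omega>0,
\]
which have $L=5/8$. Let $Z^\star\to0$. Since $g$ is even, every unit vector maximizes $e\mapsto\Ex\,h(\sigma We)$. As $\Ex(We)^2$ does not depend on $e$, neither does $\Ex\cos(\omega\sigma We)$. The law of $W$ is thus rotation invariant with independent entries, and it is Gaussian by Maxwell's theorem.

\section{Conclusions}\label{sec:concl}

Under white Gaussian noise, a PnP prior affects the accuracy of the learned subspace essentially through the amount of signal that the fitted eigenimages retain. For smooth proximal denoisers, even local minimizers have an accurate subspace when their anomaly term is controlled, and the worst-case exponent is $1/3$.

These results concern the minimizers of the model. We have not proved that the algorithm of \cite{LY} avoids strict saddles, or that its anomaly term stays admissible. We also do not know whether the logarithm of $\kappa/\sigma$ in Theorem~\ref{thm:main} can be removed.

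\end{document}
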